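\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb,amsmath,amsfonts,mathtools}
\usepackage{cite}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Converse Averaging in a Class of Linear Stochastic Hybrid Dynamical Systems with Renewal Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a bounded, fast oscillation of the flow map can stabilize a stochastic hybrid system whose average is almost surely unstable. We study linear systems, of any dimension, whose dwell times and invertible jump matrices form an i.i.d.\ sequence with a compactly supported law. At high frequency, all their long-run growth rates are close in the mean to the Lyapunov exponents of the average system. In particular, a positive top exponent of the average rules out almost sure stability. No irreducibility, spectral gap, or periodicity is assumed. The proof extends the Avila--Eskin--Viana continuity theorem to small perturbations that depend arbitrarily on time and on the unordered past. Recurrence behaves differently: we construct a planar system, with a non-periodic oscillation, that is recurrent at all high frequencies although its average is exponentially unstable.
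\end{abstract}

\section{INTRODUCTION}
Averaging replaces a system driven by a fast signal with a time-invariant model, and it has long been a basic tool in nonlinear and adaptive control \cite{Hale,Sastry}. It was carried over to deterministic hybrid systems in \cite{TeelNesic,Wang}, and to stochastic hybrid dynamical systems (SHDS) by Poveda \cite{Poveda}. There, a Lyapunov--Foster function for the average system is used to certify recurrence of the oscillating system and, in some cases, exponential stability in the mean.

For linear ordinary differential equations, the average also gives a necessary condition. If it has an exponentially growing solution, then a bounded oscillation cannot stabilize the system at high frequency. This is why vibrational control uses amplitudes that grow with the frequency \cite{Meerkov}. Two facts lie behind this converse:

(a) On bounded time intervals, the transition matrices of the two systems are close, uniformly in the initial phase.

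(b) The splitting into fast and slow solutions survives small time-varying perturbations \cite{Coppel}.

Random jumps do not affect (a), but they undermine (b). An almost surely unstable average may have a stable invariant subspace, and a run of unfavorable jumps can bring the state so close to it that a tiny perturbation pushes the state inside. Moreover, in the model of \cite{Poveda} the same random input resets the state and the timer, while the phase of the oscillation is never reset. The phase thus carries information about earlier jumps, and an open-loop signal acts partly as feedback. Can such a signal create stability, or recurrence, that the average system lacks?

This is a question about perturbed products of random matrices. For i.i.d.\ perturbations, Furstenberg and Kifer \cite{FK} and Hennion \cite{Hennion} proved continuity of the top Lyapunov exponent under quasi-irreducibility, which excludes slow invariant subspaces. That hypothesis was removed by Bocker-Neto and Viana \cite{BV} in dimension two and by Avila, Eskin and Viana \cite{AEV} in all dimensions. Barrientos \cite{Barrientos} recently added a pointwise H\"older estimate for simple top exponents. However, the matrices produced by an oscillation are in general neither independent nor identically distributed. The growth theorems for non-stationary products in \cite{Goldsheid,GK} require nondegeneracy conditions of Furstenberg type. The continuity theorems of \cite{CDK,LCZ} for mixed random-quasiperiodic cocycles, which model periodic oscillations, require quasi-irreducibility. These results leave out the situation described above.

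In this paper, we answer the question for linear SHDS whose dwell times and invertible jump matrices are i.i.d.\ with a compactly supported joint law. Theorem~\ref{thm:main} shows that, at high frequency, the average system approximates the whole Lyapunov spectrum, so that exponential instability is inherited. It follows from Theorem~\ref{thm:products}, a continuity theorem for perturbations that may depend in any measurable way on time, on the current input, and on the unordered collection of past inputs. Theorem~\ref{thm:products} contains the main theorem of \cite{AEV}, and its proof does not use that theorem. Finally, Theorem~\ref{thm:recurrence} shows that the converse fails for recurrence.

From \cite{AEV} we take the idea of an induction on the dimension of subspaces trapped near the slow subspace, driven by a Foster function that measures the separation of two such subspaces. The stationary couplings and the spreading construction of \cite{AEV} are replaced here by a counting argument based on exchangeability, and by two copies of the trapped process that enter at different times.

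Section~\ref{sec:preli} collects the background. Section~\ref{sec:results} states the model and the theorems, Section~\ref{sec:analysis} proves the first two, and Section~\ref{sec:examples} gives two examples, the second of which proves Theorem~\ref{thm:recurrence}. Section~\ref{sec:conclusions} concludes.

\section{PRELIMINARIES}\label{sec:preli}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\sigma_1\geq\dots\geq\sigma_n$ for the singular values of a matrix. Given points $v_1,v_2,\ldots$ of a Euclidean space, the \emph{unordered past} $X_j$ is the multiset $\{v_1,\ldots,v_j\}$, which can be identified with the lexicographically sorted list. If the $v_j$ are i.i.d., then all orderings are equally likely given $X_j$.

\subsection{Basic Notions on Stochastic Hybrid Dynamical Systems}
We use the formalism of \cite{Teel}, in which the $j$th jump of a solution uses the $j$th term of an i.i.d.\ sequence of inputs $v_j$, denoted $v^+$ in the jump map. All systems below have unique and complete maximal solutions. For such a system, an open set is \emph{uniformly globally recurrent} (UGR) if, for all $R,\varrho>0$, there is a hybrid time by which each solution starting in the ball of radius $R$ has reached the set with probability at least $1-\varrho$.

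\subsection{Basic Notions on Random Matrix Products}
Let $\nu$ be a probability measure with compact support $S\subset\GL(n,\R)$, and let $W_j$ be a product of $j$ independent matrices with law $\nu$. The \emph{Lyapunov exponents} of $\nu$ are the non-random limits $\lambda_k=\lim_j\frac1j\log\sigma_k(W_j)$, which exist almost surely and in the mean.

\begin{lemma}\label{lem:FK}
There is a subspace $E\neq\R^n$, invariant under $S$, with the following properties, where $\pi$ is the orthogonal projection onto $E^\perp$:
\begin{enumerate}
\item $\frac1j\Ex\log|\pi W_jz|\to\lambda_1$, uniformly over unit $z\in E^\perp$.
\item If $E\neq\{0\}$, then $\lim_j\frac1j\Ex\log\|W_j|_E\|<\lambda_1$. \QEDB
\end{enumerate}
\end{lemma}

\begin{proof}
We use two facts from \cite[Sec.~3]{FK} and \cite{Hennion}. First, there is a proper invariant subspace $E$, called the equator, which satisfies 2) and is such that $\frac1j\log|W_jy|\to\lambda_1$ almost surely for each $y\notin E$. Second, the top exponent is the larger of the top exponents on an invariant subspace and on its quotient.

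It follows that $\R^n/E$ has top exponent $\lambda_1$. Its equator is trivial, because the preimage of that equator has top exponent below $\lambda_1$. This gives 1) for each fixed $z$, so every stationary measure on the projective space of $\R^n/E$ has mean logarithmic expansion $\lambda_1$. For arbitrary unit vectors $z_j$, the quantity in 1) is the mean logarithmic expansion of a Ces\`aro average of laws, and all weak limits of these averages are stationary. This gives uniformity.
\end{proof}

\section{MODEL AND MAIN RESULTS}\label{sec:results}
We consider SHDS with main state $x\in\R^n$, mode $q\in\mathcal{V}$, timer $r\in[0,\bar T]$, and phase $\tau\geq0$. The flows are
\begin{subequations}\label{eq:system}
\begin{equation}
r\in[0,\bar T],\quad\left\{\begin{array}{l}
\dot x=A(q,r,\tau,\varepsilon)x\\
\dot q=0,\quad\dot r=-1\\
\dot\tau=1/\varepsilon,
\end{array}\right.
\end{equation}
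and the jumps are
\begin{equation}
r=0,\quad\left\{\begin{array}{l}
x^+=G(v^+)x\\
q^+=v^+,\quad r^+=T(v^+)\\
\tau^+=\tau.
\end{array}\right.
\end{equation}
\end{subequations}
The inputs take values in $\mathcal{V}$. A single input selects the jump matrix, the next mode, and the next dwell time, so these may be correlated in any way.

\begin{assumption}\label{ass:reg}
The data of \eqref{eq:system} satisfy:
\begin{enumerate}
\item $\mathcal{V}$ is a compact subset of a Euclidean space, and $G:\mathcal{V}\to\GL(n,\R)$ and $T:\mathcal{V}\to(0,\bar T]$ are continuous.
\item For $\varepsilon$ in some interval $[0,\varepsilon_0]$, the map $A$ is continuous, bounded, and Lipschitz in $(r,\varepsilon)$ uniformly in $(q,\tau)$. \QEDB
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:ave}
There are a matrix function $A_{\text{ave}}$ and a function $\gamma$, with $\gamma(s)\to0$ as $s\to\infty$, such that
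\begin{equation*}
\Big\|\frac1s\int_\tau^{\tau+s}A(q,r,u,0)\,du-A_{\text{ave}}(q,r)\Big\|\leq\gamma(s)
\end{equation*}
for all $q,r,\tau$ and all $s>0$. \QEDB
\end{assumption}

\begin{remark}
These are linear counterparts of the regularity and averaging conditions in \cite{Poveda}. Beyond linearity, our restrictions are that the jump matrices are invertible and that the auxiliary state is renewed at every jump. We do not assume a Lyapunov--Foster function. \QEDB
\end{remark}

\begin{definition}
The \emph{Average SHDS} is obtained from \eqref{eq:system} by replacing $A$ with $A_{\text{ave}}$ and dropping $\tau$. A \emph{cycle} is a jump together with the flow interval that follows it. We denote by $a(v)$ the transition matrix of the Average SHDS over a cycle with input $v$, and by $\lambda_1\geq\dots\geq\lambda_n$ the Lyapunov exponents of the law of $a(v_1)$. \QEDB
\end{definition}

Every solution reaches $r=0$ after a deterministic flow interval, so we start at $r=0$, with $x=x_0$ and $\tau=\tau_0$. Let $g_j$ be the transition matrix of \eqref{eq:system} over the $j$th cycle, and let
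\begin{equation*}
\Phi_j:=g_j\cdots g_1.
\end{equation*}
We measure growth per cycle. Since $T$ is bounded, $j$ is comparable to hybrid time.

\begin{lemma}\label{lem:cycle}
Under Assumptions \ref{ass:reg}--\ref{ass:ave}, for fixed $\varepsilon$ and $\tau_0$, the matrix $g_j$ is a function of $(X_{j-1},v_j)$. Moreover, $\|g_j-a(v_j)\|\to0$ as $\varepsilon\to0$, uniformly in $j$, $\tau_0$, and the inputs. \QEDB
\end{lemma}

\begin{proof}
The phase at the $j$th jump is $\theta=\tau_0+\varepsilon^{-1}\sum_{s<j}T(v_s)$, which is a function of $X_{j-1}$. Along the ensuing flow, let $B(t)$ be the difference between $A$ and $A_{\text{ave}}$, and let $U,\bar U$ be the two fundamental matrices. Freezing $r$ on intervals of length $\sqrt\varepsilon$ gives $\|\int_0^tB\|\leq C(\sqrt\varepsilon+\gamma(\varepsilon^{-1/2}))$, for a constant $C$ independent of $\theta$ and $v_j$. Now integrate by parts in $\bar U^{-1}U-I=\int_0^t\bar U^{-1}BU$.
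\end{proof}

Our main result is the following converse averaging theorem.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:reg}--\ref{ass:ave} hold. For each $\eta>0$ there are $\varepsilon^\star>0$ and $j^\star$ such that, for all $\varepsilon\in(0,\varepsilon^\star)$ and $\tau_0\geq0$:
\begin{enumerate}
\item $\Ex\big|\frac1j\log\sigma_k(\Phi_j)-\lambda_k\big|\leq\eta$ for all $j\geq j^\star$ and all $k$.
\item $\limsup_j\frac1j\log\|\Phi_j\|$ is almost surely equal to a constant $\Lambda$, and $|\Lambda-\lambda_1|\leq\eta$. For Lebesgue almost every $x_0$, also $\limsup_j\frac1j\log|\Phi_jx_0|=\Lambda$ almost surely. \QEDB
\end{enumerate}
\end{theorem}

Thus, if $\lambda_1>0$ and $\varepsilon$ is small, then $x$ is almost surely unbounded from almost every $x_0$. If $\lambda_1<0$ and $\varepsilon$ is small, then $x$ almost surely decays exponentially.

By Lemma~\ref{lem:cycle}, Theorem~\ref{thm:main} is a special case of the next result.

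\begin{theorem}\label{thm:products}
Let $\nu$ be a probability measure with compact support $S\subset\GL(n,\R)$ and Lyapunov exponents $\lambda_k$. For each $\eta>0$ there are $\delta>0$, $j^\star$, and a weak neighborhood $\mathcal{U}$ of $\nu$ with the following property. Let $v_j$ be i.i.d.\ in a Borel subset of a Euclidean space, and let $a$ be an $S$-valued Borel map such that the law of $a(v_1)$ is in $\mathcal{U}$. For each $j$, let $g_j$ be a Borel function of $(X_{j-1},v_j)$ with $\|g_j-a(v_j)\|\leq\delta$. Then $\Phi_j=g_j\cdots g_1$ satisfies items 1) and 2) of Theorem~\ref{thm:main}. \QEDB
\end{theorem}

\begin{remark}
Let the law of $v_j$ be weakly close to $\nu$, with support close to $S$. Taking $g_j=v_j$ and a nearest-point map $a$ recovers \cite[Thm.~B]{AEV}. Theorem~\ref{thm:products} also covers $g_j=a(v_j)+B_j$ for any uniformly small deterministic sequence $B_j$. It covers mixed random-quasiperiodic cocycles that are uniformly close to a phase-independent one, with no condition on the frequencies and only measurable dependence on the phase. \QEDB
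\end{remark}

Recurrence, the other property considered in \cite{Poveda}, can be created by the oscillation. The same example shows that $\limsup$ cannot be replaced by $\liminf$ above.

\begin{theorem}\label{thm:recurrence}
There is a system \eqref{eq:system} with $n=2$, $T\equiv1$, and $A$ of class $\mathcal{C}^1$, which satisfies Assumptions \ref{ass:reg}--\ref{ass:ave} and has the following properties:
\begin{enumerate}
\item The Average SHDS has $\lambda_1=1/8$, and no set $\{|x|<c\}$ is UGR for it.
\item For every $\varepsilon\in(0,1/2)$, each set $\{|x|<c\}$, $c>0$, is UGR for \eqref{eq:system}. Moreover, for every $\tau_0$, we have $\liminf_j\frac1j\log\|\Phi_j\|=-1/8$ almost surely. \QEDB
\end{enumerate}
\end{theorem}

\section{ANALYSIS}\label{sec:analysis}
Growth can be lost only while the state is close to the subspace $E$ of Lemma~\ref{lem:FK}. The first three subsections show that this happens for a vanishing fraction of the time. The last one deduces Theorem~\ref{thm:products}.

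\subsection{Subspaces Near the Equator}
Let $S\subset\GL(n,\R)$ be a compact set that preserves a subspace $\{0\}\neq E\neq\R^n$. Choose $K_0\geq1$ with $\|a^{\pm1}\|\leq K_0$ on $S$, and put $K=2K_0^2$. For a nonzero subspace $F$ and a unit vector $z\in E^\perp$, define
\begin{equation*}
h(F):=\max_{y\in F,\,|y|=1}|\pi y|,\qquad\psi_z(a):=\log\frac{|\pi az|}{\|a|_E\|}.
\end{equation*}
We call $h(F)$ the \emph{height} of $F$.

Consider a sequence of systems, indexed by $i$, with horizons $N_i\to\infty$. The index is mostly suppressed. Each system has i.i.d.\ inputs $v_j$, matrices $a_j=a(v_j)\in S$, and matrices $g_j$ that are functions of $(X_{j-1},v_j)$, with $\|g_j-a_j\|\leq\delta_i\to0$. We assume that $E$ repels on average:
\begin{equation}\label{eq:repel}
\Ex\,\psi_z(a_1)\geq7\quad\text{for all unit }z\in E^\perp.
\end{equation}
For events $B_j$, we write
\begin{equation*}
\langle B_j\rangle:=\lim_i\frac1{N_i}\sum_{j<N_i}\Pb(B_j),
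\end{equation*}
where all limits in $i$ are taken along a fixed nonprincipal ultrafilter. No constant below depends on $i$, and all estimates are asserted for large $i$, once the constants have been chosen.

Since $\pi a=\pi a\pi$, each $a\in S$ changes heights by a factor between $K_0^{-2}$ and $K_0^2$. Hence, for each fixed $\vartheta>0$,
\begin{equation}\label{eq:step}
h(F)\geq\vartheta\quad\Longrightarrow\quad h(g_jF)\geq h(F)/K.
\end{equation}

\begin{definition}
A \emph{tracker of rank $k$} consists, for each $i$, of a process $(F_j)_{j\geq0}$ whose values are $k$-dimensional subspaces or a symbol $\partial$, with $h(\partial):=1$, such that:
\begin{enumerate}
\item On some extension of the probability space, $F_j$ is adapted to a filtration $\mathcal{F}_j$ for which $v_j$ is $\mathcal{F}_j$-measurable and independent of $\mathcal{F}_{j-1}$.
\item For a constant $\beta\in(0,1]$, the inequality $h(F_j)<\beta$ implies $j\geq1$, $F_{j-1}\neq\partial$, and $F_j=g_jF_{j-1}$. \QEDB
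\end{enumerate}
\end{definition}

A tracker may be stopped at any time and restarted away from $E$, but it can approach $E$ only by following the dynamics.

\begin{proposition}\label{prop:tracker}
Every tracker satisfies $\langle h(F_j)<\vartheta\rangle\to0$ as $\vartheta\downarrow0$. \QEDB
\end{proposition}

We will condition on unordered collections of inputs, so we first show that repulsion survives this conditioning. Fix a finite set $Z$ of unit vectors in $E^\perp$ such that every $\psi_z$ is within $1-\log2$, uniformly on $S$, of some $\psi_{z'}$ with $z'\in Z$. The \emph{score} of a finite list of matrices in $S$ is the minimum over $z\in Z$ of the mean of $\psi_z$ on the list. The score of a list of inputs is the score of their images under $a$. By Hoeffding's inequality \cite{Hoeffding}, there is $c>0$ such that a random sample of size $w$, drawn without replacement from any list, satisfies
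\begin{equation}\label{eq:sample}
\Pb\big(\text{sample score}<\text{list score}-\zeta\big)\leq|Z|e^{-c\zeta^2w}
\end{equation}
for all $\zeta>0$.

\begin{lemma}\label{lem:shuffle}
There is $w_0$ such that the following holds for each fixed $w\geq w_0$ and $\vartheta>0$. Take a list of $w$ matrices in $S$ with score at least $4$, and a subspace $F$ with $h(F)\geq\vartheta$. Call an ordering $a_1,\ldots,a_w$ \emph{bad} if, for some $g_u$ with $\|g_u-a_u\|\leq\delta_i$, the subspaces $F^u=g_u\cdots g_1F$ satisfy
\begin{equation*}
\max_{0\leq u\leq w}h(F^u)\leq1/K,\qquad h(F^w)\leq\tfrac12e^wh(F).
\end{equation*}
Then at most a fraction $w^{-3}$ of the orderings are bad. \QEDB
\end{lemma}

\begin{proof}
Let $h_u=h(a_u\cdots a_1F)\geq\vartheta K_0^{-2w}$. For large $i$ we have $h_u\leq2h(F^u)$. A bad ordering therefore has $h_u\leq K_0^{-2}$ for all $u$, and $\log(h_w/h_0)\leq w$.

Suppose $h_{u-1}\leq K_0^{-2}$, and let the unit vector $y$ attain this height. Then $|ay|\leq\|a|_E\|+K_0h_{u-1}\leq2\|a|_E\|$ on $S$. Thus
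\begin{equation*}
\Delta_u:=\log(h_u/h_{u-1})\geq\psi_{z}(a_u)-1
\end{equation*}
for some $z\in Z$ determined by $a_1,\ldots,a_{u-1}$.

Choose the ordering at random. By \eqref{eq:sample}, outside an event of probability $w|Z|e^{-c\sqrt w}$, every final segment of length at least $\sqrt w$ has score at least $3$. When the remaining matrices have such a score and $h_{u-1}\leq K_0^{-2}$, the conditional mean of $\Delta_u$ is at least $2$. The $\Delta_u$ are bounded by $2\log K_0$. By Azuma's inequality, their sum is within $w/2$ of the sum of their conditional means, outside an event that is exponentially small in $w$. A bad ordering outside both events would have $\sum_u\Delta_u\geq3w/2-O(\sqrt w)>w$, which is impossible.
\end{proof}

We prove Proposition~\ref{prop:tracker} by downward induction on the rank. If $k>\dim E$, every height equals $1$ and there is nothing to prove. Assume the claim for rank $k+1$, and suppose that a tracker of rank $k$ has
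\begin{equation*}
p:=\lim_{\vartheta\downarrow0}\langle h(F_j)<\vartheta\rangle>0.
\end{equation*}
The next two subsections derive a contradiction.

\subsection{Entries and Visits}
By \eqref{eq:repel} and Hoeffding's inequality, there is $j_0$ such that, with probability at least $1-p/2$, all $X_j$ with $j\geq j_0$ have score at least $6$. Replace $F_j$ by $\partial$ for $j<j_0$, and also from the first $j\geq j_0$ at which this score bound fails. By \eqref{eq:step}, the result is a tracker with constant $\beta K^{-j_0}$, and its limit is at least $p/2$. After renaming $p$ and $\beta$, we may assume that
\begin{equation}\label{eq:typical}
F_j\neq\partial\quad\Longrightarrow\quad X_j\text{ has score at least }6.
\end{equation}

Fix $\kappa\in(0,1)$. Choose $0<\rho_0\leq\min\{\beta,1/K\}$ with $\langle h(F_j)<\rho_0\rangle\leq p+\kappa$. Then
\begin{equation}\label{eq:transit}
\langle\vartheta\leq h(F_j)<\rho_0\rangle\leq\kappa\quad\text{for all }\vartheta>0.
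\end{equation}
Let $\ell$ be an integer, large in terms of $\kappa$, $\rho_0$, $S$, and $E$, and set
\begin{equation*}
\rho=\rho_0K^{-\ell},\quad L=\lceil\log(4K^{\ell+1})\rceil,\quad M=\lceil2/\kappa\rceil+1.
\end{equation*}
Note that $L$ is comparable to $\ell$.

A \emph{sojourn} begins when $h(F_j)<\rho$ and no sojourn is in progress. It continues as long as $h(F_j)<\rho_0$. Its first time is an \emph{entry}. A \emph{visit} is a time in a sojourn with $h(F_j)\geq\rho/(2K)$. By \eqref{eq:step}, the height at an entry is at least $\rho/K$, so every entry is a visit.

\begin{lemma}\label{lem:entry}
$\Pb(j\text{ is an entry}\mid X_j)\leq2\ell^{-3}$. \QEDB
\end{lemma}

\begin{proof}
By \eqref{eq:step}, descending from height $\rho_0$ to below $\rho$ takes more than $\ell$ steps. So if $j$ is an entry, the heights at times $j-\ell,\ldots,j$ are below $\rho_0$, and $h(F_j)<\rho\leq h(F_{j-\ell})$. The last $\ell$ inputs are then in a bad order for $F_{j-\ell}$. By \eqref{eq:typical} we may assume that $X_j$ has score at least $6$. By \eqref{eq:sample}, the last $\ell$ inputs then have score below $4$ with conditional probability at most $\ell^{-3}$. Otherwise Lemma~\ref{lem:shuffle} applies, since their order is uniform given $\mathcal{F}_{j-\ell}$ and $X_j$.
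\end{proof}

Let $B_s$ be the event that $s$ is a visit and that $h(g_{s+u}\cdots g_{s+1}F_s)<\rho_0$ for $0\leq u\leq L$. By the choice of $L$, this event forces $a_{s+1},\ldots,a_{s+L}$ to be in a bad order for $F_s$. The next lemma shows that $B_s$ remains unlikely at certain random times.

\begin{lemma}\label{lem:last}
Fix $j$, and for each $s$ let $H_s$ be an event determined by $X_s$. Let $s^*$ be the largest $s\leq j-L$ for which $H_s$ occurs. If $X_j$ has score at least $6$, then
\begin{equation*}
\Pb(s^*\text{ exists and }B_{s^*}\text{ occurs}\mid X_j)\leq\kappa/2.
\end{equation*}
\end{lemma}

\begin{proof}
For $s\leq j-L$, consider the inputs at the times in $(s,\min\{s+w,j\}]$, and let $\Psi_w(s)$ be their score. Let $\mathcal{G}_{s,w}$ be generated by $\mathcal{F}_s$, the multiset of these inputs, and all later inputs. We claim that, for any events $D_s$,
\begin{equation}\label{eq:last}
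\Pb(D_s\mid\mathcal{G}_{s,w})\leq\zeta~~\forall s\ \Longrightarrow\ \Pb(D_{s^*}\mid X_j)\leq w\zeta.
\end{equation}
Indeed, let $O_s$ be the event that $H_s$ occurs and that no $H_u$ with $s+w\leq u\leq j-L$ occurs. It contains $\{s^*=s\}$. Both $O_s$ and $X_j$ are $\mathcal{G}_{s,w}$-measurable. Since $O_s$ implies $s\leq s^*<s+w$, at most $w$ of these events occur. Summing $\Pb(D_s\cap O_s\mid X_j)\leq\zeta\,\Pb(O_s\mid X_j)$ over $s$ proves \eqref{eq:last}.

We now bound three conditional probabilities given $X_j$:
\begin{enumerate}
\item By Lemma~\ref{lem:shuffle} and \eqref{eq:last}, the event $B_{s^*}\cap\{\Psi_L(s^*)\geq4\}$ has probability at most $L^{-2}$.
\item For $w=L,2L,4L,\ldots$, by \eqref{eq:sample} and \eqref{eq:last} with window $2w$, the event $\Psi_w(s^*)<\Psi_{2w}(s^*)-w^{-1/4}$ has probability at most $2w|Z|e^{-c\sqrt w}$.
\item By \eqref{eq:sample}, the event that $v_{s+1},\ldots,v_j$ have score below $5$ for some $s\leq j-L$ has probability at most $\sum_{w\geq L}|Z|e^{-cw}$.
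\end{enumerate}
For large $\ell$, the numbers $w^{-1/4}$ in 2) sum to at most $1$. Outside the events in 2) and 3), we therefore have $\Psi_L(s^*)\geq4$. The sum of all the bounds tends to zero as $\ell\to\infty$.
\end{proof}

Unlike an entry, a visit may be likely given $X_j$, because much of the trapped probability can be released at once. The key step is that a sojourn contains only a bounded number of visits that matter in this way.

\begin{lemma}\label{lem:marks}
Some visits can be \emph{marked}, by an adapted rule, so that almost surely each sojourn has at most $ML$ marked visits, and
\begin{equation*}
\Pb(j\text{ is an unmarked visit}\mid X_j)\leq\kappa.
\end{equation*}
\end{lemma}

\begin{proof}
We define events $C^m_j$ and $H^m_j$ recursively in $m$. Let $C^0_j$ be the event that $j$ lies in a sojourn. Put
\begin{equation*}
H^m_j:=\big\{\Pb(C^m_j\cap\{j\text{ is a visit}\}\mid X_j)\geq\kappa\big\}.
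\end{equation*}
Let $C^{m+1}_j$ be the event that $j$ lies in a sojourn containing a visit $s\leq j-L$ at which $C^m_s\cap H^m_s$ occurs. Once $C^m$ holds, it holds for the rest of the sojourn. In particular, $C^{m+1}_j\subset C^m_j$. Set
\begin{equation*}
\alpha_m:=\sup_j\operatorname*{ess\,sup}\Pb(C^m_j\mid X_j).
\end{equation*}
If $\alpha_m<\kappa$, then all $H^m_s$ are null and $\alpha_{m+1}=0$. We claim that otherwise
\begin{equation}\label{eq:drop}
\alpha_{m+1}\leq\alpha_m-\kappa/2.
\end{equation}

Fix $j$, and define $s^*$ as in Lemma~\ref{lem:last} from the events $H^m_s$. On $C^{m+1}_j$, the time $s^*$ exists and lies in the same sojourn as $j$, and $C^m_{s^*}$ occurs. If $s^*$ is a visit, then $B_{s^*}$ occurs. By \eqref{eq:typical} and Lemma~\ref{lem:last}, this case contributes at most $\kappa/2$ to $\Pb(C^{m+1}_j\mid X_j)$.

For the other case, condition on $(X_s,v_{s+1},\ldots,v_j)$, which determines both $X_j$ and the event $\{s^*=s\}$. For an event in $\mathcal{F}_s$, this is the same as conditioning on $X_s$. On $H^m_s$, the conditional probability that $C^m_s$ occurs and $s$ is not a visit is at most $\alpha_m-\kappa$. Summing over the disjoint events $\{s^*=s\}$ shows that this case contributes at most $\alpha_m-\kappa$. This proves \eqref{eq:drop}, and hence $\alpha_M=0$.

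The \emph{class} of a visit $j$ is the largest $m$ for which $C^m_j$ occurs, so $m<M$. Mark the visit if $H^m_j$ occurs for this $m$. If $s$ is the first marked visit of class $m$ in a sojourn, then its visits from time $s+L$ on have a higher class. So each class contributes at most $L$ marks.

Finally, let $m^*$ be the least $m$ for which $H^m_j$ fails. It is a function of $X_j$. An unmarked visit $j$ has class at least $m^*$, and so $C^{m^*}_j\cap\{j\text{ is a visit}\}$ occurs. This event has conditional probability less than $\kappa$.
\end{proof}

\subsection{Two Copies and a Foster Function}
We now build two copies of the sojourn process, driven by the same inputs. Toss an independent fair coin at time zero. If it shows heads and $j$ lies in a sojourn, let $Y_j$ be the record of that sojourn up to time $j$: its entry time, its subspaces, and its marks. Otherwise let $Y_j=\partial$. Let $Y_j^-=\partial$ if $j$ is an entry, and $Y_j^-=Y_j$ if not. Because of the coin,
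\begin{equation}\label{eq:vacant}
\Pb(Y_j^-=\partial\mid X_j)\geq1/2.
\end{equation}

A \emph{copy} $\tilde Y$ starts at $\partial$ and is updated in two stages, using fresh randomness:
\begin{enumerate}
\item Draw $\tilde Y_j^-$ from the conditional law of $Y_j^-$ given $(X_{j-1},Y_{j-1},v_j)$, evaluated at $(X_{j-1},\tilde Y_{j-1},v_j)$.
\item If $\tilde Y_j^-\neq\partial$, put $\tilde Y_j=\tilde Y_j^-$. Otherwise draw $\tilde Y_j$ from the conditional law of $Y_j$ given $X_j$ and $Y_j^-=\partial$.
\end{enumerate}
Since $v_j$ is independent of the past, induction shows that $(X_{j-1},\tilde Y_{j-1},v_j,\tilde Y_j^-,\tilde Y_j)$ has the same law as its counterpart for $Y$. The sojourns of a copy therefore obey the same bounds on heights and marks. Their subspaces are moved by $g_j$, because $g_j$ is a function of $(X_{j-1},v_j)$. By Lemma~\ref{lem:entry} and \eqref{eq:vacant}, stage 2) produces an entry with probability at most $2\ell^{-3}$.

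Take two copies $Y^1,Y^2$ that are independent given the inputs. Call $j$ \emph{paired} if both are in sojourns at time $j$ and, at the later of their two entry times, only one copy was at a visit. The entry times are then distinct.

\begin{lemma}\label{lem:paired}
$\langle j\text{ is paired}\rangle\geq p^2/4-3\kappa$. \QEDB
\end{lemma}

\begin{proof}
We have $\langle Y_j\neq\partial\rangle\geq p/2$. Conditional independence and Jensen's inequality give $\langle Y^1_j\neq\partial,\,Y^2_j\neq\partial\rangle\geq p^2/4$. Fix $j$, and suppose that both copies are in sojourns but $j$ is not paired. Up to exchanging the copies, $Y^2$ entered its present sojourn at a visit $s$ of the present sojourn of $Y^1$.

Given the inputs and $Y^1$, there are at most $ML$ possible marked times $s$. So the case in which $s$ is marked has probability at most $2ML\ell^{-3}$.

For the unmarked case, let $f_s(X_s)$ be the probability that a copy with $\tilde Y_s^-=\partial$ enters at $s$ and is still in that sojourn at $j$. By construction, this probability is unchanged if we also condition on the inputs and on $Y^1$ up to time $s$, and on the earlier states of $Y^2$. By Lemma~\ref{lem:marks} and the coin, the unmarked case has probability at most $\frac\kappa2\sum_{s\leq j}\Ex f_s$. By \eqref{eq:vacant},
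\begin{equation*}
\tfrac12\sum_{s\leq j}\Ex f_s\leq\Pb(Y_j^2\neq\partial)\leq1.
\end{equation*}
The total loss is thus at most $2\kappa+4ML\ell^{-3}$, which is at most $3\kappa$ for large $\ell$.
\end{proof}

\emph{End of the proof of Proposition~\ref{prop:tracker}.} The paired times split into \emph{episodes}, each the intersection of two sojourns. In an episode that begins at time $u$, let $P_j$ be the subspace of the copy that entered first. Choose, measurably, a unit vector $y_u$ that attains the height of the other copy at time $u$, and let $y_j=g_jy_{j-1}$ afterwards. Since $|\pi y_u|\geq\rho/K$ and $h(P_u)<\rho/(2K)$,
\begin{equation}\label{eq:start}
\dist(y_u,P_u)\geq|\pi y_u|-h(P_u)\geq\rho/(2K).
\end{equation}
Put $Q_j=P_j+\R y_j$ at paired times, and $Q_j=\partial$ at other times. Since $h(Q_u)\geq\rho/K$, this is a tracker of rank $k+1$ for the filtration generated by the inputs and the copies. By the induction hypothesis, there is $\vartheta\in(0,1)$ with
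\begin{equation}\label{eq:ind}
\langle h(Q_j)<\vartheta\rangle\leq\kappa.
\end{equation}

In the spirit of \cite{AEV}, we use the Foster function $-\log V$, where
\begin{equation*}
V(P,y):=\frac{\dist(y,P)}{|y|}\max\{h(P+\R y),\vartheta\}\leq1.
\end{equation*}
At a paired time, let $\Delta_j$ be the change in $\log V(P_j,y_j)$ when $g=g_{j+1}$ is applied to both arguments. Writing $\xi$ for a unit normal to $P_j$ in $Q_j$, and $\hat y=y_j/|y_j|$, we have
\begin{equation}\label{eq:increment}
\Delta_j=\log\frac{\dist(g\xi,gP_j)}{|g\hat y|}+\log\frac{\max\{h(gQ_j),\vartheta\}}{\max\{h(Q_j),\vartheta\}}.
\end{equation}
By \eqref{eq:step} and $\|g\|\|g^{-1}\|\leq K$, we always have $\Delta_j\geq-2\log K$.

The right side of \eqref{eq:increment} is a continuous function of $(g,P_j,\xi,\hat y)$, even if $\hat y$ ranges over all unit vectors. Evaluate it at a point where $g=a\in S$, $P_j\subset E$, $\hat y\in E$, and $h(Q_j)\geq\vartheta$. There
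\begin{equation*}
h(Q_j)=|\pi\xi|,\qquad h(aQ_j)=\frac{|\pi a\xi|}{\dist(a\xi,aP_j)},
\end{equation*}
so its value is at least $\psi_z(a)$, with $z=\pi\xi/|\pi\xi|$. By compactness, there is $\vartheta'\in(0,\vartheta/2)$ such that $\Delta_j\geq\psi_z(a_{j+1})-1$ whenever $h(Q_j)\geq\vartheta$ and both copies have height below $\vartheta'$. At such times, \eqref{eq:repel} shows that $\Delta_j$ has conditional mean at least $6$. The other paired times have frequency at most $2\kappa$, by \eqref{eq:transit}, the coin, and \eqref{eq:ind}.

On the other hand, the $\Delta_j$ telescope over an episode, or over any initial part of it. By \eqref{eq:start} and $V\leq1$, their sum is at most $2\log(2K/\rho)$. An episode begins at a given time with probability at most $4\ell^{-3}$. Therefore
\begin{equation*}
6\langle j\text{ is paired}\rangle-2\kappa(6+2\log K)\leq8\ell^{-3}\log(2K/\rho).
\end{equation*}
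Since $\rho=\rho_0K^{-\ell}$, the right side is at most $\kappa$ for large $\ell$. With Lemma~\ref{lem:paired}, this gives $p^2\leq C\kappa$, where $C$ depends only on $K$. As $\kappa$ was arbitrary, this contradicts $p>0$. \hfill$\blacksquare$

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:products}}
It suffices to prove Theorem~\ref{thm:products}.

\emph{Step 1: Lower bound.} We claim that $\frac1j\Ex\log\|\Phi_j\|\geq\lambda_1-\eta$ for $j\geq j^\star$, with suitable $\delta$, $\mathcal{U}$, and $j^\star$. Otherwise the bound fails, at times $N_i\to\infty$, for a sequence of systems in which $\delta_i\to0$ and the laws of $a(v_1)$ converge weakly to $\nu$.

By Lemma~\ref{lem:FK}, there is $b$ such that, for all unit $z\in E^\perp$,
\begin{equation*}
\Ex\log|\pi W_bz|>b(\lambda_1-\eta/2),\qquad\Ex\,\psi_z(W_b)>7.
\end{equation*}
The second inequality is omitted if $E=\{0\}$. The integrands are jointly continuous on a compact set, so both inequalities hold for the $i$th law when $i$ is large.

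Regard each block of $b$ consecutive inputs as one input. The multiset of earlier blocks and the current block determine every $g_j$ in the current block. The grouped systems are thus of the same type, with $S^b$ in place of $S$, perturbations of size $O(\delta_i)$, and horizons $\lfloor N_i/b\rfloor$. If $E\neq\{0\}$, they satisfy \eqref{eq:repel}.

In the grouped systems, let $y_j$ be the orbit of a unit vector in $E^\perp$. Then $\R y_j$ is a tracker, so $\langle h(\R y_j)<\vartheta\rangle\to0$ as $\vartheta\downarrow0$ by Proposition~\ref{prop:tracker}. (This is trivial if $E=\{0\}$.) For $\vartheta\in(0,1)$, consider
\begin{equation*}
\log\max\{|\pi y_j|,\vartheta|y_j|\}\leq\log|y_j|.
\end{equation*}
The left side starts at zero. By \eqref{eq:step}, its increments are bounded below by a constant independent of $\vartheta$. When $h(\R y_j)\geq\vartheta$, their conditional mean is at least $b(\lambda_1-\eta/2)-o(1)$. Summing and returning to the ungrouped time, we get
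\begin{equation*}
\lim_i\frac{\Ex\log\|\Phi_{N_i}\|}{N_i}\geq\lambda_1-\frac\eta2-C\langle h(\R y_j)<\vartheta\rangle,
\end{equation*}
with $C$ independent of $\vartheta$. Letting $\vartheta\downarrow0$ gives a contradiction.

\emph{Step 2: Upper bound.} Choose $b$ with $\Ex\log\|W_b\|<b(\lambda_1+\eta/2)$, and shrink $\mathcal{U}$ so that this persists. For small $\delta$, the perturbation increases the logarithmic norm of a block of length $b$ by at most $b\eta/2$. By submultiplicativity, $\log\|\Phi_j\|$ is at most a constant plus a sum of $\lfloor j/b\rfloor$ bounded i.i.d.\ terms with mean at most $b(\lambda_1+\eta)$.

Put $R_j=\frac1j\log\|\Phi_j\|-\lambda_1$. Then $\limsup_jR_j\leq\eta$ almost surely, and $\Ex R_j^+\leq\eta+O(j^{-1/2})$ uniformly over the systems. Since $|R_j|=2R_j^+-R_j$, Step 1 gives $\Ex|R_j|\leq4\eta$ for large $j$. As $\eta$ is arbitrary, this proves item 1) for $k=1$. Applying this to the exterior powers, for which $\|\wedge^k\Phi_j\|=\sigma_1(\Phi_j)\cdots\sigma_k(\Phi_j)$, and taking differences proves it for all $k$.

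\emph{Step 3: Sample paths.} Permuting finitely many inputs leaves all later $g_j$ unchanged. For large $j$, it therefore multiplies $\Phi_j$ on the right by a fixed invertible matrix. By the Hewitt--Savage zero-one law, $\limsup_jR_j$ is almost surely constant. The constant is at most $\eta$ by Step 2, and at least $-\eta$ by Step 1 and the reverse Fatou lemma. On each sample path, the vectors $x_0$ whose upper growth rate is smaller than that of $\|\Phi_j\|$ form a proper subspace. Fubini's theorem completes item 2). \hfill$\blacksquare$

\section{EXAMPLES}\label{sec:examples}
Both examples are planar systems with a diagonal average, subject to random jamming of the state.

\subsubsection{Coupled Actuators with Random Jamming Times}
Consider the flow
\begin{equation*}
\dot x=(-I+B(\tau))x,
\end{equation*}
where $B$ is any continuous periodic matrix with zero mean. Let $v\in\{0,1\}$ equal $1$ with probability $p\in(0,1)$, and let
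\begin{align*}
G(1)&=\diag(e^3,1),& T(1)&=\sqrt2,\\
G(0)&=\diag(1,e),& T(0)&=1.
\end{align*}
The exponents of the Average SHDS are $(4-\sqrt2)p-1$ and $-\sqrt2p$, so it is unstable when $p>p^*:=1/(4-\sqrt2)\approx0.387$. In that range, the second axis is a stable invariant line, and runs of $v=0$ turn the state toward it. Since the dwell times are incommensurate, the elapsed time at a jump even determines the transition matrix of the Average SHDS up to that jump.

Theorem~\ref{thm:main} shows that the threshold is nevertheless correct. For each $B$, each $p\neq p^*$, and all small $\varepsilon$, the state almost surely decays exponentially if $p<p^*$. If $p>p^*$, it is almost surely unbounded from almost every $x_0$.

\subsubsection{Recurrence Created by an Oscillation}
We prove Theorem~\ref{thm:recurrence} by occasionally sending the growing direction to the decaying one. This mechanism goes back to Ma\~n\'e and Bochi \cite{Bochi}, and shears are used for this purpose in the discontinuity example of \cite{BV}. Here the perturbation is a deterministic signal.

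Let $v$ take the values $-1,0,1$ with probabilities $\frac14,\frac14,\frac12$, and let $T\equiv1$ and $G(v)=\diag(e^v,e^{-v})$. Choose:
\begin{itemize}
\item a smooth function $\phi$, supported in $[0,1]$, with integral $1$;
\item a smooth $1$-periodic function $\chi$ with $\chi(u)=e^{-4u}$ for $|u|\leq1/4$;
\item pairs of integers $(d_k,\iota_k)$, with $1\leq d_k\leq k$ and $\iota_k\in\{0,1\}$, in which every possible pair occurs infinitely often.
\end{itemize}
Put $s_k=2^{k^2}$ and $c_\iota(\varepsilon)=\varepsilon^3\chi(\log\varepsilon+\iota/2)$, with $c_\iota(0)=0$. Define
\begin{equation*}
A=-\frac I8+\sum_{k\geq1}c_{\iota_k}(\varepsilon)\begin{pmatrix}0&-\phi(\tau-s_k-d_k)\\ \phi(\tau-s_k)&0\end{pmatrix}.
\end{equation*}
The $k$th term consists of two pulses inside $I_k=[s_k,s_k+d_k+1]$, and these intervals are disjoint. So $A$ is $\mathcal{C}^1$, and Assumptions \ref{ass:reg}--\ref{ass:ave} hold with $A_{\text{ave}}=-I/8$.

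In the Average SHDS, $\log|x_1|$ is a random walk with drift $1/8$ per cycle, and $\log|x_2|$ has drift $-3/8$. From a large value of $|x_1|$, the solution avoids a given ball forever with positive probability. This proves item 1).

Now fix $\varepsilon\in(0,1/2)$. Rounding $-\log\varepsilon$ to the nearest multiple of $1/2$ shows that $\varepsilon c_\iota(\varepsilon)=e^{-N}$ for some $\iota\in\{0,1\}$ and some positive integer $N$. Choose an integer $d$ with $\varepsilon(d-1)>N+1$. Consider the infinitely many $k$ with $(d_k,\iota_k)=(d,\iota)$ and $s_k>\tau_0$. For each of them, at least $N$ jumps occur strictly between the two pulses.

Let $\mathcal{E}_k$ be the event that the first $N$ of these jumps have $v=-1$, and that all other jumps with $\tau\in I_k$ have $v=0$. These events are independent, and each has probability at least $4^{-(d+2)}$. Almost surely, infinitely many occur. On $\mathcal{E}_k$, apart from the scalar decay, the transition matrix across $I_k$ is
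\begin{equation*}
\begin{pmatrix}1&-e^{-N}\\0&1\end{pmatrix}G(-N)\begin{pmatrix}1&0\\e^{-N}&1\end{pmatrix}=\begin{pmatrix}0&-1\\1&e^N\end{pmatrix}.
\end{equation*}

Let $j_k$ be the number of jumps before $I_k$. For large $k$, cycle $2j_k$ ends between $I_k$ and $I_{k+1}$. On $\mathcal{E}_k$ we get
\begin{equation*}
\Phi_{2j_k}=e^{-j_k/4}\begin{pmatrix}0&-e^{u_2-u_1}\\e^{u_1-u_2}&e^{N-u_1-u_2}\end{pmatrix}\Phi'.
\end{equation*}
Here $\Phi'$ accounts for the evolution up to the end of $I_{k-1}$, so $\log\|\Phi'\|=o(j_k)$. The numbers $u_1$ and $u_2$ are the sums of the inputs between $I_{k-1}$ and $I_k$, and between $I_k$ and the end of cycle $2j_k$. By the strong law of large numbers, both equal $j_k/4+o(j_k)$. Hence
\begin{equation}\label{eq:dip}
\|\Phi_{2j_k}\|\leq e^{-j_k/4+o(j_k)}\quad\text{on }\mathcal{E}_k.
\end{equation}
Since $\det\Phi_j=e^{-j/4}$, we also have $\|\Phi_j\|\geq e^{-j/8}$ for all $j$. So the lower limit in item 2) equals $-1/8$.

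The error term in \eqref{eq:dip} is, almost surely, uniform over bounded sets of $\tau_0$. Fix $c,\varrho>0$ and a bounded set of initial conditions. There is then $k_1$ such that, with probability at least $1-\varrho/2$, each event $\mathcal{E}_k$ with $k\geq k_1$ implies $|\Phi_{2j_k}x_0|<c$. Among a fixed finite number of these events, at least one occurs with probability at least $1-\varrho/2$. This proves that $\{|x|<c\}$ is UGR. \hfill$\blacksquare$

\begin{remark}
With $c_0=c_1\equiv1$, the matrix $A$ does not depend on $\varepsilon$. It has the same average, since the pulses are sparse, and the argument applies to $\varepsilon=e^{-N}$ for every integer $N\geq1$. In both versions, Theorem~\ref{thm:main} shows that the upper growth rate is close to $+1/8$ for small $\varepsilon$. Typical solutions thus alternate between exponentially large and exponentially small values. \QEDB
\end{remark}

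\section{CONCLUSIONS}\label{sec:conclusions}
For linear SHDS with invertible jumps at renewal times and compactly supported data, the average system approximates all long-run growth rates at high frequency. When its top exponent is nonzero, it therefore decides almost sure exponential stability. It does not decide recurrence, which a non-periodic oscillation can create. Our proof gives no rate of convergence in $\varepsilon$. It also does not cover nonlinear flows, singular jump matrices such as those in the examples of \cite{Poveda}, or auxiliary states that remember the order of past inputs. These are natural directions for further work.

\end{document}
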